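# Model Updating with Stability Guarantees: Exact Convexification below a Cost Threshold and Approximation above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw learn the uncertain part of a Lipschitz nonlinear model by least squares under a non-convex stability certificate. Their semi-definite programs (SDPs) return certified models, with no bound on the distance to the optimal cost. This paper gives such bounds, for full-rank regressors and a fixed, non-degenerate certificate. When the uncertainty model enters every state equation, as in their main theorem, one SDP and an explicit correction return a certified model whenever one exists. The model is globally optimal if the certificate raises the least-squares cost by at most an explicit, dimension-free threshold. Otherwise, its suboptimality is at most quadratic in the excess. For structured uncertainty, the same SDP is exact under a margin condition, and weakening that condition by any constant factor makes the problem NP-hard to approximate. Finally, strictly feasible instances with bounded data, margin bounded below, and bounded normalized cost are solved to any fixed accuracy with effort polynomial in the dimensions.

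## 1. Introduction

A physics-based model can be improved by adding a correction term fitted to data, but an unconstrained fit may destroy stability. The framework of [1] therefore minimizes the fitting error subject to a quadratic Lyapunov certificate. The certificate implies set invariance for locally Lipschitz models and input-to-state stability (ISS) for globally Lipschitz models. It contains products of the Lyapunov matrix and the model parameters, so the learning problem is non-convex. This paper asks when that problem can nevertheless be solved globally.

*Existing Literature:* The main result of [1], its Theorem 3.1, extends the linear results of [2]. It gives an SDP, with two auxiliary tuning parameters, whose solution is certified and whose value bounds the fitting error from above. It does not compare that error with the optimum. Section 6 shows that the SDP can miss a certified model that fits the data exactly, for all values of the two parameters.

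Related convex methods minimize a reweighted error [3] or an upper bound on the error [4, 5]. For linear systems, local methods search for a nearest stable matrix [6, 7]. Branch-and-bound solves bilinear matrix inequalities globally [8], with a worst-case effort exponential in the number of branching variables.

The closest exactness results are [9] and [10]. In [9], a penalized relaxation of a bilinear matrix inequality returns a feasible point, provided that a constraint qualification holds, the penalty is large, and an initial guess for all variables is nearly feasible. In [10], relaxations of quadratic estimation problems are shown to be tight at low noise under regularity assumptions. Our exactness results use no penalty and no guess of the Lyapunov matrix. Those of Section 3 also need no constraint qualification.

On the negative side, static output feedback stabilization is NP-hard [11, 12]. We use the frequency-separation idea of those papers to locate where hardness begins for structured model updating.

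Our SDP combines two known devices: the completion of squares used in iterative output feedback design [13, 14], and matrix lifting [15]. The certificate of [1] already contains the quadratic term needed to complete the square. The only non-convex term left is the Gram matrix of the parameter correction, and the least-squares cost is linear in that same matrix.

Under the non-degeneracy Assumption 1 below, the contributions are as follows.

**(a) *Global Optimality from One SDP:*** For uncertainty models entering every state equation, we obtain the stability guarantees of [1] with no loss of feasibility. We bound the suboptimality at every cost level and prove global optimality below an explicit threshold (Theorems 3.1 and 3.2).

**(b) *A Sharp Threshold for Structured Uncertainty:*** The SDP is exact if some certified model has a cost-to-margin ratio of at most one. For every larger constant, approximation is NP-hard (Theorems 4.1 and 4.2).

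**(c) *Approximation above the Thresholds:*** Let $\kappa$ bound the norms of the data, together with the inverse margin and normalized cost of a competing model. We match that model up to normalized error $1/\kappa$, with effort $2^{\mathrm{poly}(\kappa)}$ times a fixed polynomial in the dimensions. For well-conditioned instances of (a), this gives a $(1+\varepsilon)$-approximation of the global optimum (Theorems 5.1 and 5.2).

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{He}(X):=X+X^\top$, and $t_+:=\max\{t,0\}$. A star marks a block determined by symmetry. Symbols introduced in an appendix are local to it.

## 2. Problem Formulation

The extended model of [1] is

$$\dot x=Ax+B_uu+S_g\,g(V_gx,u)+S\big(\Theta_lVx+B_lu+\Theta_nh(Vx,u)\big).\tag{1}$$

Here $x\in\mathbb R^n$, and only $\theta:=[\Theta_l\ \ B_l\ \ \Theta_n]$ is unknown. The matrices $S$ and $V\neq0$ are called $S_{\eta_l}$ and $V_\eta$ in [1]. The functions $g$ and $h$ are locally Lipschitz and vanish at the origin. On the domains specified below, they have positive Lipschitz constants $l_{g_x},l_{h_x}$ in their first arguments and $l_{g_u},l_{h_u}$ in $u$.

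### 2.1. Cost Function

The data are inputs $u_i$, state estimates $\hat x_i$ and uncertainty estimates $\hat\eta_i$, obtained for example from the filter in [1, Sec. 6]. With regressors $\phi_i:=(V\hat x_i,u_i,h(V\hat x_i,u_i))$, set

$$J(\theta):=\sum_i\|\theta\phi_i-\hat\eta_i\|^2,\qquad G:=\sum_i\phi_i\phi_i^\top .$$

Let $\hat\theta$ be the unconstrained minimizer of $J$. The *excess cost* is

$$\mathcal J(\theta):=J(\theta)-J(\hat\theta)=\|(\theta-\hat\theta)G^{1/2}\|_F^2 .$$

### 2.2. Locally Lipschitz Model Class

In this class, the Lipschitz constants apply on $\mathcal E_{sys}=\{x:x^\top Fx\le1\}$ and $\mathcal E_u=\{u:u^\top Uu\le1\}$. As in [1], fix scalars $\beta,\bar l_{h_x}>0$ and put $\bar l_{h_u}:=\bar l_{h_x}l_{h_u}/l_{h_x}$. Define

$$\begin{aligned}
c&:=\bar l_{h_x}+\bar l_{h_u}, & b&:=\bar l_{h_x}/l_{h_x},\\
W_g&:=(l_{g_x}+l_{g_u})S_gS_g^\top, & W&:=W_g+cSS^\top,\\
H&:=l_{g_x}V_g^\top V_g+\bar l_{h_x}V^\top V, & R&:=\beta U-(l_{g_u}+\bar l_{h_u})I,\\
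A_\theta&:=A+\tfrac\beta2I+S\Theta_lV, & B_\theta&:=B_u+SB_l,
\end{aligned}$$

and

$$\Delta(P,\theta):=\mathrm{He}(PA_\theta)+PWP+H,\qquad 
\mathcal M(P,\theta):=\begin{bmatrix}\Delta(P,\theta)&PB_\theta\\ \star&-R\end{bmatrix}.$$

A pair $(P,\theta)$ is *certified* if

$$\mathcal M(P,\theta)\preceq0,\qquad P\succeq F,\qquad\|\Theta_n\|\le b.\tag{2}$$

This is condition (10) of [1], with its multipliers at their least restrictive values $\alpha=\beta$ and $\gamma=1$. By [1, App. A], it gives

$$\tfrac{d}{dt}x^\top Px\le\beta(u^\top Uu-x^\top Px)\quad\text{on }\mathcal E_{sys}\times\mathcal E_u.$$

Thus $\mathcal E_{inv}=\{x:x^\top Px\le1\}\subseteq\mathcal E_{sys}$ is forward invariant for inputs in $\mathcal E_u$.

### 2.3. Globally Lipschitz Model Class

In this class, the Lipschitz constants apply everywhere. We use (2) with $\mathcal M:=\Delta$, and regard $\beta>0$ and $F\succ0$ as tolerances. A certified pair then satisfies the strict conditions of [1, Problem Setting 2], so (1) is ISS by [1, App. B]. Conversely, each pair satisfying those conditions is certified for all small enough $\beta$ and $F$.

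**Assumption 1 (Non-Degeneracy).** *$G\succ0$ and $F\succ0$. In the locally Lipschitz class, also $R\succ0$.*

This assumption stands throughout. In the local class, $F\succ0$ says that $\mathcal E_{sys}$ is bounded, and $R\succeq0$ is already necessary for (2).

In that class we normalize $R=I$. To do so, replace $u_i$ by $R^{1/2}u_i$ in the middle block of $\phi_i$, and multiply $B_u$ and $B_l$ on the right by $R^{-1/2}$. This preserves $J$ and changes $\mathcal M$ by a congruence. After the normalization, let $\underline\sigma^2$ and $\bar\sigma^2$ be the smallest and largest eigenvalues of $G$.

**Problem 1 (Optimal Certified Model).** *Minimize $J(\theta)$ over all certified pairs $(P,\theta)$.*

For the local class, this is problem (11) of [1]. We denote its optimal cost by $J^\star$ and its optimal excess cost by $\mathcal J^\star$. Optimality always refers to this problem.

## 3. Lifted Cost Approach

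For the local and global classes, respectively, put

$$\bar P:=[P\ \ 0],\quad C:=\begin{bmatrix}V&0\\0&I\\0&0\end{bmatrix}\qquad\text{and}\qquad \bar P:=P,\quad C:=\begin{bmatrix}V\\0\\0\end{bmatrix}.$$

The block rows of $C$ match the three blocks of $\phi_i$, which we label $v,u,h$. The matrix $\mathcal L(P):=\mathcal M(P,\hat\theta)-\bar P^\top W\bar P$ is affine in $P$. With $E:=\theta-\hat\theta$, consider the SDP

$$\begin{aligned}
v^\star:=\inf_{P,\theta,X}\ &\mathrm{tr}(GX)\\
\text{s.t. }\ &\begin{bmatrix}\mathcal L(P)-c^{-1}C^\top XC&\bar P^\top W_g^{1/2}&(cS^\top\bar P+EC)^\top\\ \star&-I&0\\ \star&\star&-cI\end{bmatrix}\preceq0,\\
&\begin{bmatrix}X&E^\top\\ \star&I\end{bmatrix}\succeq0,\qquad P\succeq F,\qquad\|\Theta_n\|\le b .
\end{aligned}\tag{3}$$

Set $N:=X-E^\top E$. We have $\mathcal M(P,\theta)=\mathcal M(P,\hat\theta)+\mathrm{He}(\bar P^\top SEC)$. By Schur complements, the two matrix inequalities and the objective of (3) therefore read

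$$\mathcal M(P,\theta)\preceq c^{-1}C^\top NC,\qquad N\succeq0,\qquad \mathrm{tr}(GX)=\mathcal J(\theta)+\mathrm{tr}(GN).\tag{4}$$

Feasible points with $N=0$ are exactly the certified pairs. Hence $v^\star\le\mathcal J^\star$.

### 3.1. Locally Lipschitz Model Class

Let $a:=\|V\|\,\|F^{-1}\|$.

**Theorem 3.1 (Locally Lipschitz Model Learning with Optimality Guarantees).** *Consider the locally Lipschitz class with $S=I$, under Assumption 1. Let $r_0$ be the positive root of*

$$\tfrac32r_0^2+(2a+\|B_{\hat\theta}\|)\,r_0=c,$$

*and put $r:=r_0\,\underline\sigma^2/\bar\sigma$. Program (3) is feasible if and only if Problem 1 is, and then both attain their optima. Given an optimizer $(P,\theta,X)$ of (3), define $\theta^+$ by*

$$\begin{aligned}
\Theta_l^+&:=\Theta_l-\tfrac1{2c}P^{-1}V^\top N_{vv},\qquad\qquad \Theta_n^+:=\Theta_n,\\
B_l^+&:=\big(B_\theta-\tfrac1cP^{-1}V^\top N_{vu}\big)\big(I+\tfrac1cN_{uu}\big)^{-1/2}-B_u .
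\end{aligned}\tag{5}$$

*Then the following hold.*

1. *The pair $(P,\theta^+)$ is certified. In particular, $\mathcal E_{inv}\subseteq\mathcal E_{sys}$ is forward invariant for (1).*
2. *The costs satisfy*
$$v^\star\le\mathcal J^\star\le\mathcal J(\theta^+)\le v^\star+\frac{(v^\star-r^2)_+^2}{4r^2}.\tag{6}$$
*Consequently, $J(\theta^+)\le J^\star+(\mathcal J^\star-r^2)_+^2/(4r^2)$.*
3. *If $v^\star\le r^2$, and in particular if $\mathcal J^\star\le r^2$, then $N=0$ and $\theta^+=\theta$ is the unique globally optimal model.*

***Proof:*** See Appendix A. ∎

### 3.2. Globally Lipschitz Model Class

**Theorem 3.2 (Globally Lipschitz Model Learning with Optimality Guarantees).** *Consider the globally Lipschitz class with $S=I$, under Assumption 1. The conclusions of Theorem 3.1 hold with $r_0:=c/a$ and $B_l^+:=B_l$, and with ISS in place of invariance.*

***Proof:*** See Appendix A. ∎

*Remark 1* **(Meaning of the Threshold).** The number $r$ involves neither the dimensions nor the residual $J(\hat\theta)$. Repeating the data multiplies $\mathcal J^\star$ and $r^2$ by the same factor. The condition $\mathcal J^\star\le r^2$ thus limits the cost per sample of imposing the certificate. The threshold tends to zero with $c$, so it gives nothing in the purely linear case $c=0$.

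## 4. Structured Uncertainty

Program (3) is defined for every $S$, so it can retain the known uncertainty structure. The correction (5) is then unavailable. Its role is taken by a model that satisfies the certificate with some slack. We say that a certified pair $(P_0,\theta_0)$ has *margin* $\delta>0$ if

$$\mathcal M(P_0,\theta_0)\preceq-\delta\,C^\top G^{-1}C .$$

**Theorem 4.1 (Exact Structured Model Learning).** *Consider either class with arbitrary $S$, under Assumption 1. Suppose that some certified pair $(P_0,\theta_0)$ has margin $\delta$ and satisfies*

$$\mathcal J(\theta_0)\le c\,\delta.\tag{7}$$

*Then $v^\star=\mathcal J^\star$. Every optimizer of (3) has $N=0$ and solves Problem 1 globally. The same holds if a bound $P\preceq\bar pI$ satisfied by $P_0$ is added to both problems, and then optimizers exist.*

***Proof:*** See Appendix B. ∎

The pair $(P_0,\theta_0)$ need not be known. Unlike the structured programs in [1, Sec. 4], the theorem does not require $A$ to be Hurwitz. The next result shows that no polynomial-time method improves the constant in (7), unless P = NP.

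**Theorem 4.2 (Hardness above the Structured Threshold).** *Fix $\varepsilon>0$ and $\Lambda\ge1$. In either class, consider rational instances with arbitrary $S$ that satisfy Assumption 1 and admit a certified pair with margin $\delta$ and*

$$\mathcal J(\theta_0)\le(1+\varepsilon)\,c\,\delta.$$

*On these instances, it is NP-hard to approximate $\mathcal J^\star$ within the factor $\Lambda$.*

***Proof:*** See Appendix C. ∎

## 5. Low-Rank Search Approach

We now give an algorithm that also applies above the thresholds. For matrices $A'$ and $B'$, let

$$\mathcal R(Q;A',B'):=\mathrm{He}(A'Q)+QHQ+W+B'B'^\top,$$

and define

$$\mathcal F(Q,\theta):=\mathrm{diag}\big(\mathcal R(Q;A_\theta,B_\theta),\ -Q,\ Q-F^{-1},\ \Theta_n^\top\Theta_n-b^2I\big).$$

In the global class, $B_\theta$ is replaced by $0$ here and in Appendices D and E. By a congruence and a Schur complement, $\mathcal F(Q,\theta)\prec0$ implies that $(Q^{-1},\theta)$ is certified.

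**Definition 1 (Regularity).** Let $\kappa\ge2$. A model $\theta$ is *$\kappa$-regular* if $\mathcal J(\theta)\le\kappa\underline\sigma^2$ and $\mathcal F(Q,\theta)\preceq-\kappa^{-1}I$ for some $Q$. An instance is *$\kappa$-regular* if it has a $\kappa$-regular model, and $\beta$, $b$ and the spectral norms of $A,B_u,S,V,W,H,F^{-1},\hat\theta$ are at most $\kappa$.

Every strictly feasible instance is $\kappa$-regular for some $\kappa$, although $\kappa$ may grow with the dimension.

Let $\bar n$ be the largest matrix dimension in (1). A *matrix operation* is a sum, product, orthogonalization or symmetric eigendecomposition. We treat these operations, and the solution of SDPs and algebraic Riccati equations, as exact.

**Theorem 5.1 (Near-Optimal Structured Model Learning).** *Consider either class with arbitrary $S$, under Assumption 1. Given $\kappa$ and a $\kappa$-regular instance, a deterministic algorithm returns a certified pair $(P,\theta)$ with*

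$$J(\theta)\le J(\theta^\circ)+\underline\sigma^2/\kappa\qquad\text{for every $\kappa$-regular model }\theta^\circ .$$

*It uses one SDP and one Riccati equation, both of polynomial size in $\bar n$, and $2^{\mathrm{poly}(\kappa)}$ operations on matrices of order $\mathrm{poly}(\kappa)\,\bar n$. The polynomials in $\kappa$ do not depend on the dimensions.*

***Proof:*** See Appendix D. ∎

**Theorem 5.2 (Approximation of the Global Optimum).** *In Theorem 5.1, suppose also that $S=I$, $c\ge1/\kappa$ and $\bar\sigma/\underline\sigma\le\kappa$. For every $\varepsilon\in(0,1)$, a certified pair with*

$$\mathcal J(\theta)\le(1+\varepsilon)\mathcal J^\star,\qquad\text{and hence}\qquad J(\theta)\le(1+\varepsilon)J^\star,$$

*can be computed with two SDPs, one Riccati equation, and $2^{\mathrm{poly}(\kappa/\varepsilon)}$ operations on matrices of order $\mathrm{poly}(\kappa/\varepsilon)\,\bar n$.*

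***Proof:*** See Appendix E. ∎

*Remark 2* **(Dependence on $\kappa$).** These are complexity results, and the search is not meant as a practical method. Unless P = NP, the guarantee of Theorem 5.1 cannot be achieved in time polynomial in both $\kappa$ and the input length; see the end of Appendix C.

## 6. Case Study

### 6.1. Comparison with the Cost Modification Approach

Take the local class with $n=2$, a scalar input, $S=V=I$, $S_g=V_g=0$, and $h(x,u)=(|x_1|,|x_2|)$. Let all four Lipschitz constants, $\beta$ and $\bar l_{h_x}$ equal $1$, and let $U=3$. Then $c=2$ and $b=R=1$. For $0\le d\le\frac12$, put

$$A=\mathrm{diag}(d-2,\,-61),\qquad B_u=(0,1)^\top,\qquad F=\mathrm{diag}(1,40).$$

Use each of the six samples $(\hat x,u)=\pm e_j/10$, $j=1,2,3$, fifty times, with labels $\hat\eta=h(\hat x,u)$. Then $G=I$, $\hat\theta=[0\ \ 0\ \ I]$ and $J(\hat\theta)=0$.

For any certified pair, let $p$ and $w$ be the first columns of $P$ and $\Theta_l$. We have $1\le p_1\le\|p\|$, and the $(1,1)$ entry of $\Delta$ gives

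$$(2d-3)p_1+2p^\top w+2\|p\|^2+1\le0.$$

Therefore

$$\|w\|\ge d+\|p\|+\frac1{2\|p\|}-\frac32\ge d.\tag{8}$$

The pair $P=F$, $\theta=[\mathrm{diag}(-d,0)\ \ 0\ \ I]$ is certified, so $J^\star=d^2$. The threshold solves $\frac32r^2+3r=2$, so $r>\frac12$. By Theorem 3.1, program (3) returns this model.

Now take any feasible point of the SDP in [1, Thm. 3.1]. It is certified, and constraint (16b) there reads

$$P\Theta_n\Theta_n^\top P\preceq2\mu_1P-\mu_1^2I .$$

If $\|w\|>1$, then $J>1$. Otherwise, (8) gives $\lambda_{\min}(P)\le\|p\|\le\frac52$, so $\mu_1\le5$. Since $\lambda_{\max}(P)\ge40$, a unit top eigenvector $\xi$ of $P$ satisfies $\|\Theta_n^\top\xi\|^2\le\frac{10}{40}$. Hence $\|\Theta_n-I\|_F\ge\frac12$.

In both cases $J\ge d^2+\frac14$, whatever the tuning parameters $\mu_1,\mu_2$ are. The ratio to $J^\star=d^2$ is unbounded as $d\to0$.

### 6.2. Tightness of the Bound

Take the global class with $n=1$, $S=V=F=1$, $S_g=V_g=0$, $G=I$ and $\hat\theta=0$. Then $r=c$ and $H\le c$. Suppose that $d:=A+(\beta+c+H)/2>0$. Dividing the first inequality of (4) by $2P$ gives

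$$A+\frac\beta2+\Theta_l+\frac{cP}2+\frac{H-N_{vv}/c}{2P}\le0 .$$

The left side is nondecreasing for $P\ge1$, so the constraint reduces to $d+\Theta_l\le N_{vv}/(2c)$. Thus $\mathcal J^\star=d^2$. Moreover, $v^\star=d^2$ for $d\le r$, and $v^\star=2rd-r^2$ for $d>r$. Exactness therefore fails immediately above the threshold of Theorem 3.2, and the last bound in (6) is attained for every $d$.

## 7. Conclusion

Under Assumption 1, the non-convex learning problem of [1] is solved globally by one SDP when its excess cost is below an explicit threshold. For $S=I$, the same SDP gives a certified model and a suboptimality bound at every cost level. For general $S$, the constant in the margin condition is optimal unless P = NP. Regular instances can be approximated above the thresholds with effort polynomial in the dimensions. All results concern the certificate (2) with fixed $\beta$ and $\bar l_{h_x}$. They do not reduce the conservatism of the certificate itself.

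# Appendix

## A. Proof of Theorems 3.1 and 3.2

We treat the local class first.

*Existence.* On a sublevel set of (3), $X$ and $E$ are bounded because $G\succ0$. The upper left block of (4) contains $PWP\succeq cP^2$, and its other terms grow at most linearly in $P$. Hence $P$ is bounded too, and the sublevel sets are compact. Their intersections with $\{N=0\}$ are also compact. Both problems therefore attain their optima when feasible.

*Certificate.* Take any feasible point of (3), and put $T:=(I+N_{uu}/c)^{-1/2}$. Substituting (5) gives

$$\mathcal M(P,\theta^+)=\begin{bmatrix}I&0\\0&T\end{bmatrix}\big(\mathcal M(P,\theta)-c^{-1}C^\top NC\big)\begin{bmatrix}I&0\\0&T\end{bmatrix}\preceq0 .$$

Since $P$ and $\Theta_n$ are unchanged, $(P,\theta^+)$ is certified. This proves statement 1 and the equivalence of feasibility.

*Cost.* Now take an optimizer, and put

$$e:=\sqrt{\mathcal J(\theta)},\quad e^+:=\sqrt{\mathcal J(\theta^+)},\quad \nu:=\mathrm{tr}N,\quad \tau:=\|I-T\|,\quad q:=\bar\sigma/\underline\sigma .$$

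By (4), $e^2+\underline\sigma^2\nu\le v^\star$. For $t\ge0$ we have $0\le1-(1+t)^{-1/2}\le\min\{1,t/2\}$. Hence

$$\tau\le1,\qquad \tau\le\|I-T\|_F\le\nu/(2c).$$

With $E_u$ the middle block of $E$, formula (5) reads

$$\theta^+-\theta=-\tfrac1{2c}P^{-1}V^\top[N_{vv}\ \ 2N_{vu}T\ \ 0]-[0\ \ (B_{\hat\theta}+E_u)(I-T)\ \ 0].$$

Here $\|P^{-1}V^\top\|\le a$ and $\|E_u\|_F\le e/\underline\sigma$. The first bracket has Frobenius norm at most $2\|N\|_F\le2\nu$. Writing $a':=2a+\|B_{\hat\theta}\|$, we obtain

$$e^+\le e+\bar\sigma\|\theta^+-\theta\|_F\le e(1+q\tau)+\frac{\bar\sigma a'\nu}{2c}.$$

Let $0<s\le r$. Since $q\ge1$ and $\tau\le1$, we have $(1+q\tau)^2\le1+3q^2\tau$. Therefore

$$\begin{aligned}
2se^+&\le e^2+s^2(1+q\tau)^2+\frac{s\bar\sigma a'\nu}c\\
&\le e^2+s^2+\frac\nu c\Big(\tfrac32q^2s^2+\bar\sigma a's\Big)\\
&\le e^2+s^2+\underline\sigma^2\nu\ \le\ s^2+v^\star .
\end{aligned}\tag{9}$$

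The third step uses $\frac32q^2r^2+\bar\sigma a'r=c\,\underline\sigma^2$, which follows from the definition of $r$.

If $v^\star>r^2$, take $s=r$. Then

$$\mathcal J(\theta^+)\le\frac{(r^2+v^\star)^2}{4r^2}=v^\star+\frac{(v^\star-r^2)^2}{4r^2}.$$

*Exactness.* Suppose that $v^\star\le r^2$ and $N\ne0$. Take $s=\sqrt{v^\star}$. Then $s>e$, so the first inequality in (9) is strict. This gives $\mathcal J(\theta^+)<v^\star\le\mathcal J^\star$, contradicting statement 1. Hence $N=0$, which also completes the proof of (6).

In this case, two distinct optimal models would give two optimizers of (3). Their midpoint would be an optimizer with $N=\frac14(E_1-E_2)^\top(E_1-E_2)\ne0$. This is impossible, so the optimal model is unique.

*Global class.* Only $\Theta_l$ changes, and $\Delta(P,\theta^+)=\Delta(P,\theta)-c^{-1}V^\top N_{vv}V\preceq0$. The cost estimate becomes $e^+\le e+\bar\sigma a\nu/(2c)$. For $0<s\le r=c\,\underline\sigma^2/(\bar\sigma a)$, it gives

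$$2se^+\le e^2+s^2+\underline\sigma^2\nu\le s^2+v^\star,$$

with strict inequality if $s>e$. The remaining steps are unchanged. ∎

## B. Proof of Theorem 4.1

Define $\widetilde{\mathcal M}(P,\theta,X):=\mathcal M(P,\theta)-c^{-1}C^\top(X-E^\top E)C$. This function is matrix convex, since it equals

$$\mathcal L(P)-c^{-1}C^\top XC+\bar P^\top W_g\bar P+c^{-1}(cS^\top\bar P+EC)^\top(cS^\top\bar P+EC).$$

Suppose that an optimizer $(P,\theta,X)$ has $\nu:=\mathrm{tr}(GN)>0$. Then $N\preceq\nu G^{-1}$ and $v^\star\ge\nu>0$. With $E_0:=\theta_0-\hat\theta$, consider the points

$$z_1:=(P,\theta,E^\top E),\qquad z_0:=(P_0,\theta_0,E_0^\top E_0).$$

Both satisfy the last three constraints of (3), and

$$\widetilde{\mathcal M}(z_1)\preceq\tfrac\nu c\,C^\top G^{-1}C,\qquad\widetilde{\mathcal M}(z_0)\preceq-\delta\,C^\top G^{-1}C .$$

Let $t:=\nu/(\nu+c\delta)$, so that $(1-t)\nu=tc\delta$. By convexity, $(1-t)z_1+tz_0$ is feasible for (3). By (7), its cost is

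$$(1-t)(v^\star-\nu)+t\mathcal J(\theta_0)\le(1-t)v^\star<v^\star ,$$

a contradiction. Hence $N=0$ at every optimizer.

The argument is unaffected by a bound $P\preceq\bar pI$ that $P_0$ satisfies. With this bound, sublevel sets are compact, so optimizers exist and the two optimal values agree. Letting $\bar p\to\infty$ gives $v^\star=\mathcal J^\star$. ∎

## C. Proof of Theorem 4.2

We may take $\varepsilon\in(0,1)$ rational. We reduce from 3SAT with $m$ variables and three distinct variables in each clause.

*Step 1: Excluded intervals.* Let $q$ be the number of clauses plus $m+2$. Choose a rational $\alpha\in(0,1]$ and an integer $L\ge4$, with $1/\alpha$ and $L$ polynomial in $q$, such that

$$3\alpha^2q^2\le\varepsilon/2,\qquad\alpha^2L^2/16>\Lambda m .$$

Form $q$ pairs $(\lambda_j,I_j)$, each consisting of a vector in $\{0,\pm1\}^m$ and an interval:

- $(0,[\frac14,L])$ and $(0,[-L,-\frac14])$;
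- $(e_i,[-\frac34,\frac34])$ for each variable;
- $(\lambda,[-L,-\frac54])$ for each clause, where $\lambda$ lists the signs of its literals.

Let $\xi_j$ and $\rho_j$ be the midpoint and half-length of $I_j$. Let $\mathcal B$ be the box of all $(z,k)\in\mathbb R\times\mathbb R^m$ with $|z|,|k_i|\le L/4$.

If $k\in\{\pm1\}^m$ satisfies the formula and $z=0$, then every $z+\lambda_j^\top k$ has distance at least $\frac14$ from $I_j$.

Conversely, suppose that $(z,k)\in\mathcal B$ and $z+\lambda_j^\top k\notin I_j$ for all $j$. Then $|z|<\frac14$ and $|k_i|>\frac12$. A clause falsified by the signs of $k$ would give $z+\lambda_j^\top k\in[-L,-\frac54]$. Hence the formula is satisfiable.

*Step 2: The instance.* Put $\omega_j:=8qL+j$. For a small rational $\gamma>0$, define

$$f_j(s):=\frac{\gamma s}{s^2+\gamma s+\omega_j^2},\qquad\tilde f_j(s):=\frac{\gamma^3s}{s^2+\gamma^3s+\omega_j^2}.$$

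Below, $o(1)$ denotes a quantity bounded by $\gamma$ times a polynomial in $q$ that does not depend on $\gamma$. We choose $1/\gamma$ polynomial in $q$ and so large that these quantities are smaller than $\alpha^2/100$. Choose rationals $w_j$ with

$$\tfrac12(1+\alpha^2\|\lambda_j\|^2)(\tfrac14+w_j^2)=\omega_j^2+\alpha^2(\rho_j+\tfrac18)^2+o(1).$$

Let $\dot x=(A+\frac12I)x+S\eta$, with $\eta=(\eta_0,\eta')\in\mathbb R\times\mathbb R^m$, realize

$$(s+1)y=-\eta_0-\sum_jf_j(s)\big(\alpha\lambda_j^\top\eta'-(1+\alpha\xi_j)y\big),\qquad Vx=y,\qquad V_gx=\big(w_j\tilde f_j(s)y\big)_j .$$

The state consists of $y$ and a two-dimensional companion realization of each filter.

Set $S_g=0$, $\beta=1$, $\bar l_{h_x}=\frac14$, and all four Lipschitz constants to $1$. Then $c=\frac12$. Take a scalar input with $B_u=0$ and $U=\frac94$, so that $R=1$. Take $\hat\theta=0$ and $G=\mathrm{diag}(1,\lceil\delta\rceil,1)$. These arise from $h=|Vx|$, zero labels, and repeated samples $(V\hat x,u)=(\pm\frac12,0)$ and $(0,\pm\frac12)$. We choose $\delta$ and $F$ below.

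*Step 3: Frequency response.* Write $\Theta_l=(\alpha z,k)$, and define

$$\chi(s):=s+1+\alpha z+\sum_jp_jf_j(s),\qquad p_j:=\alpha(\lambda_j^\top k-\xi_j)-1 .$$

If all $|k_i|\le L/4$, then $|p_j|\le2L$. The characteristic polynomial of $A_\theta$ is $\chi$ times the filter denominators. Moreover,

$$\varrho(\omega):=\|H^{1/2}(i\omega I-A_\theta)^{-1}W^{1/2}\|^2=\frac{\psi(\omega)\,w(\omega)}{2|\chi(i\omega)|^2},$$

where

$$\psi(\omega):=1+\alpha^2\Big\|\sum_jf_j(i\omega)\lambda_j\Big\|^2\le1+\frac\varepsilon2,\qquad w(\omega):=\frac14+\sum_jw_j^2|\tilde f_j(i\omega)|^2 .$$

By symmetry, it suffices to consider $\omega\ge0$. There $|f_j(i\omega)|\le\min\{1,\gamma/|\omega-\omega_j|\}$, and the same holds for $\tilde f_j$ with $\gamma^3$ in place of $\gamma$. In the window $|\omega-\omega_j|\le\gamma^2$, we also have $|1-f_j(i\omega)|\le3\gamma$. For $(z,k)\in\mathcal B$ and $\omega$ in this window, it follows that

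$$\chi(i\omega)=i\omega_j+\alpha(z+\lambda_j^\top k-\xi_j)+o(1).$$

Consequently,

$$|\chi(i\omega)|^2-\tfrac12\psi(\omega)w(\omega)\ge\alpha^2\big[(z+\lambda_j^\top k-\xi_j)^2-(\rho_j+\tfrac18)^2\big]-o(1),\tag{10}$$

with equality up to $o(1)$ at $\omega=\omega_j$. Outside all windows, $w(\omega)=\frac14+o(1)$.

*Step 4: Unsatisfiable formulas.* Let $(P,\theta)$ be certified. If complex vectors satisfy $i\omega x=A_\theta x+W^{1/2}d$, then $\Delta\preceq0$ gives

$$x^*Hx\le2\,\mathrm{Re}(x^*PW^{1/2}d)-\|W^{1/2}Px\|^2\le\|d\|^2 .$$

Thus $\varrho(\omega)\le1$ whenever $\chi(i\omega)\ne0$.

Suppose the formula is unsatisfiable and $(z,k)\in\mathcal B$. By Step 1, $z+\lambda_j^\top k\in I_j$ for some $j$. We have $\chi(i\omega_j)\neq0$, and the left side of (10) at $\omega_j$ is at most $-\alpha^2/64+o(1)<0$. This gives $\varrho(\omega_j)>1$, a contradiction. Every certified model therefore lies outside $\mathcal B$, and

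$$\mathcal J^\star\ge\alpha^2L^2/16>\Lambda m.$$

*Step 5: Satisfiable formulas.* Take $z=0$, a satisfying $k\in\{\pm1\}^m$, and $B_l=\Theta_n=0$. Then $\mathcal J(\theta)=m$.

The quantity $|\sum_jp_jf_j(i\omega)|$ is at most $2qL\gamma$ for $\omega\le8qL$, and at most $2qL$ everywhere. So it is at most $\frac14|1+i\omega|$. By the maximum principle, $|\chi(s)|\ge\frac34|s+1|$ on the closed right half-plane. Hence $A_\theta$ is Hurwitz.

Outside the windows, $\varrho\le\frac13+o(1)$. Inside them, the right side of (10) is at least $\alpha^2/64$ and $|\chi|\le\mathrm{poly}(q)$. Thus $\sup_\omega\varrho(\omega)\le1-1/\mathrm{poly}(q)$.

Block inversion expresses $(i\omega I-A_\theta)^{-1}$ through the filter resolvents and $1/\chi$, so its norm is at most $\mathrm{poly}(q)$. The bound $\sup\varrho<1$ therefore survives adding $\mu I$ to $H$ and $W$, for some $\mu=1/\mathrm{poly}(q)$. The strict bounded real lemma [16, Sec. 2.7.3] yields $P\succ0$ with

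$$\Delta(P,\theta)+\mu P^2+\mu I\prec0.\tag{11}$$

Testing (11) on eigenvectors of $P$ places its spectrum in $[\mu/(2\|A_\theta\|),\,2\|A_\theta\|/\mu]$. These bounds are uniform over satisfying assignments. We can thus fix $F=I/\mathrm{poly}(q)$ in advance so that $P\succeq2F$. The pair is then certified in both classes, and $\mathcal J^\star\le m$.

*Step 6: The margin condition.* For any formula, let $\theta_0$ have $\Theta_l=(t_0,0)$ and $B_l=\Theta_n=0$. Put $\delta:=2t_0^2/(1+\varepsilon)$. Then $\mathcal J(\theta_0)=(1+\varepsilon)c\delta$.

On the closed right half-plane, $|\chi|\ge t_0-2qL$. So $A_{\theta_0}$ is Hurwitz if $t_0>2qL$. After replacing $H$ by $H+\delta V^\top V$, we have

$$\varrho(\omega)\le\frac{(1+\varepsilon/2)\,(\frac14+\sum_jw_j^2+\delta)}{2(t_0-2qL)^2}.$$

The right side tends to $(1+\varepsilon/2)/(1+\varepsilon)$ as $t_0\to\infty$. It is at most $1-\varepsilon/8$ for an integer $t_0$ polynomial in $q$. As in Step 5, we obtain $P_0\succeq I/\mathrm{poly}(q)$ with $\Delta(P_0,\theta_0)\preceq-\delta V^\top V$.

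Decrease $F$, if necessary, so that $P_0\succeq F$. Since $B_{\theta_0}=0$ and $G_{uu}\ge\delta$, this pair has margin $\delta$ in both classes.

The construction takes polynomial time, and Steps 4 and 5 give the required gap. ∎

By (11), the instance of Step 5 and its model are $\mathrm{poly}(q)$-regular, with $\underline\sigma=1$. The guarantee of Theorem 5.1 would give a certified model of cost at most $m+1$. Taking $\Lambda=2$ proves the claim in Remark 2.

## D. Proof of Theorem 5.1

The proof reduces the problem to $\mathrm{poly}(\kappa)$ quadratic equations. A fixed number of such equations can be solved exactly in polynomial time, with an exponent that grows with their number [17, 18]. The following approximate version has a fixed exponent. Its proof combines Blackwell's approachability iteration [19] with an energy-increment argument in the style of [20].

**Lemma 1 (Covering a Quadratic Image).** *Let $q_i(z)=z^\top M_iz+2a_i^\top z$ for $i=1,\dots,K$, with $M_i$ symmetric and $\|M_i\|,\|a_i\|\le1$. Let $\eta\in(0,1)$. With $2^{\mathrm{poly}(K/\eta)}$ matrix operations, one can compute a list of vectors such that, whenever $\|z^\circ\|\le1$, some listed $z$ satisfies $\|q(z)-q(z^\circ)\|\le\eta$.*

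***Proof:*** Let $q^0(z):=(z^\top M_iz)_i$, and put

$$\zeta:=\frac{\eta^2}{216K},\qquad T:=\Big\lceil\frac{72K}{\eta^2}\Big\rceil,\qquad d:=K(T+1),\qquad\tau:=\frac\zeta{\sqrt d}.$$

For each $t$ in a $\zeta$-net of $[-3,3]^K$, build a tree of depth $\lceil\tau^{-2}\rceil$ with root $x=0$. At a node $x$, set

$$s:=t-q(x),\qquad c_1:=0,\qquad\mathcal V_0:=\mathrm{span}_i\{M_ix+a_i\}.$$

For $j=1,\dots,T$, let $y_j$ minimize $\langle c_j,q^0(y)\rangle$ over the unit ball of $\mathcal V_{j-1}^\perp$. This is an eigenvalue problem. Then set

$$c_{j+1}:=c_j+q^0(y_j)-s,\qquad\mathcal V_j:=\mathcal V_{j-1}+\mathrm{span}_i\{M_iy_j\}.$$

Add $z:=x+T^{-1/2}\sum_jy_j$ to the list. All cross terms in $q(z)$ vanish, so

$$q(z)=q(x)+\frac1T\sum_jq^0(y_j)=t+\frac{c_{T+1}}T.\tag{12}$$

The children of $x$ are the points $x\pm\tau e$, where $e$ runs over an orthonormal basis of $\mathcal V_T$. There are at most $2d$ children, which gives the stated effort.

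Fix $z^\circ$, and take $t$ within $\zeta$ of $q(z^\circ)$. At a node $x$, write $y:=z^\circ-x$. If $|\langle y,e\rangle|>\tau$ for some basis vector $e$, then one child decreases $\|y\|^2$ by more than $\tau^2$. Following such children, we reach a node where $\|y\|\le1$ and the projection of $y$ onto $\mathcal V_T$ has norm at most $\zeta$.

At this node $\|x\|\le2$, so $|\langle M_ix+a_i,y\rangle|\le3\zeta$. Expanding $q(x+y)$ gives $\|q^0(y)-s\|\le7\sqrt K\zeta$. The projection $y'$ of $y$ onto $\mathcal V_{j-1}^\perp$ therefore satisfies

$$\|q^0(y')-s\|\le\xi:=9\sqrt K\zeta\le1.$$

Since $y'$ competes with $y_j$, we get $\langle c_j,q^0(y_j)-s\rangle\le\xi\|c_j\|$.

Also $\|s\|\le\sqrt K+1$. Hence $\|q^0(y_j)-s\|\le B:=3\sqrt K$ and $\|c_j\|\le(j-1)B$. Summing the inequalities $\|c_{j+1}\|^2\le\|c_j\|^2+2\xi(j-1)B+B^2$ gives

$$\|c_{T+1}/T\|^2\le\xi B+B^2/T\le\eta^2/4 .$$

By (12), $\|q(z)-q(z^\circ)\|\le\eta/2+\zeta\le\eta$. ∎

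We turn to the theorem. Scale the cost so that $\underline\sigma=1$. Below, $\mathrm{poly}$ stands for a polynomial in $\kappa$ with absolute coefficients, which may change between occurrences. Fix a $\kappa$-regular model $\theta^\circ$ and a corresponding matrix $Q^\circ$. Then $\kappa^{-1}I\preceq Q^\circ\preceq\kappa I$. The algorithm does not use this pair.

*Step 1: A reference Lyapunov matrix.* Solve the semi-definite feasibility problem in $(Q_0,Y,B_1)$ given by

$$\begin{gathered}
\mathrm{He}(A_{\hat\theta}Q_0+Y)+Q_0HQ_0+W+B_1B_1^\top\preceq-\kappa^{-1}I,\\
\kappa^{-1}I\preceq Q_0\preceq\kappa I,\qquad\|Y\|_F\le\kappa^4,\qquad\|B_1-B_{\hat\theta}\|_F\le\kappa^4 .
\end{gathered}$$

It is feasible: take $Q_0=Q^\circ$, $Y=(A_{\theta^\circ}-A_{\hat\theta})Q^\circ$ and $B_1=B_{\theta^\circ}$. From the computed solution, put

$$A_1:=A_{\hat\theta}+YQ_0^{-1},\qquad\tilde Q_1:=Q_0,\qquad(A_2,B_2,\tilde Q_2):=(A_{\theta^\circ},B_{\theta^\circ},Q^\circ).$$

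Write $\mathcal R_i:=\mathcal R(\,\cdot\,;A_i,B_i)$. Then $\mathcal R_i(\tilde Q_i)\preceq-\kappa^{-1}I$. The spectral norms of $A_i,B_i$ and the Frobenius norms of $A_1-A_2$ and $B_1-B_2$ are at most $\mathrm{poly}$.

Consider the flow $\dot Q=\mathcal R_i(Q)+\frac1{2\kappa}I$ with $Q(0)=0$. Its derivative obeys a homogeneous Lyapunov differential equation with positive initial value, so $\dot Q\succeq0$. The difference $\tilde Q_i-Q$ obeys a Lyapunov differential equation with coefficient $A_i+\frac12(\tilde Q_i+Q)H$, positive forcing and positive initial value. So $Q\preceq\tilde Q_i$. The flow therefore converges to a matrix $Q_i$ with

$$\mathcal R_i(Q_i)=-\tfrac1{2\kappa}I,\qquad0\preceq Q_i\preceq\tilde Q_i.\tag{13}$$

Let $\bar A_i:=A_i+Q_iH$ and $\Xi_i:=\tilde Q_i-Q_i$. Subtracting (13) from the inequality for $\tilde Q_i$ gives

$$\mathrm{He}(\bar A_i\Xi_i)\preceq-\tfrac1{2\kappa}I,\qquad 0\preceq\Xi_i\preceq\kappa I.$$

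Testing on eigenvectors gives $\Xi_i\succeq I/\mathrm{poly}$. Hence

$$\|e^{\bar A_it}\|\le\mathrm{poly}\cdot e^{-t/\mathrm{poly}}.\tag{14}$$

In particular, $Q_1$ is the stabilizing solution of its Riccati equation. The algorithm computes it.

*Step 2: Low-rank corrections suffice.* Low-rank approximation of Riccati updates is familiar from numerical linear algebra [21]. We need a quantitative form. By (13), $D:=Q_2-Q_1$ solves

$$\bar A_2D+D\bar A_1^\top=\mathcal R_1(Q_1)-\mathcal R_2(Q_1)-D(A_2-A_1)^\top=:\Omega .$$

Since $\|Q_1\|,\|D\|\le\kappa$, we have $\|\Omega\|_F\le\mathrm{poly}$. The formula $D=-\int_0^\infty e^{\bar A_2t}\,\Omega\,e^{\bar A_1^\top t}dt$ and (14) give $\|D\|_F\le\mathrm{poly}$.

Testing (13) on eigenvectors gives $Q_2\succeq I/\mathrm{poly}$. Together with $Q_2\preceq Q^\circ$, this shows that $\mathcal F(Q_2,\theta^\circ)\preceq-2\mu I$ for some $\mu=1/\mathrm{poly}$.

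Discard all singular values below $\tau$ from $D$ and from $(\theta^\circ-\hat\theta)G^{1/2}$. This does not increase the cost, and it changes $\mathcal F$ by at most $\tau\cdot\mathrm{poly}$ in spectral norm. Choose $\tau=1/\mathrm{poly}$ so that the change is at most $\mu$. By the Frobenius bounds, both truncated matrices have rank at most $k=\mathrm{poly}$.

For a matrix $Z$ with $k$ columns and block rows $Z_1,\dots,Z_4$, define

$$Q(Z):=Q_1+Z_1Z_1^\top-Z_2Z_2^\top,\qquad\theta(Z):=\hat\theta+Z_3Z_4^\top G^{-1/2},$$

and write $\mathcal F(Z):=\mathcal F(Q(Z),\theta(Z))$. We have shown that some $Z^\circ$ satisfies

$$\|Z^\circ\|_F\le\mathrm{poly},\qquad\mathcal F(Z^\circ)\preceq-\mu I,\qquad\mathcal J(\theta(Z^\circ))\le\mathcal J(\theta^\circ).\tag{15}$$

*Step 3: Few quadratic functions decide feasibility.* Each block of $\mathcal F$ has degree at most two in $(Q,\theta)$. Thus $\mathcal F(Z)-\mathcal F(0)$ is a sum of an absolutely bounded number of terms of the forms

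$$K_iZZ^\top K_j^\top\qquad\text{and}\qquad K_iZ\,(Z^\top MZ)\,Z^\top K_j^\top .$$

The matrices $K_i$ and $M$ are known and have norm at most $\mathrm{poly}$. In particular, the difference has rank $O(k)$. By (15), $\mathcal F(0)$ has only $O(k)$ eigenvalues above $-\mu$. An eigendecomposition therefore gives

$$\mathcal F(0)=-\Sigma+Y_0Y_0^\top,\qquad\mu I\preceq\Sigma\preceq\mathrm{poly}\cdot I,$$

where $Y_0$ has $O(k)$ columns and norm at most $\mathrm{poly}$.

Put $\Phi(Z):=\Sigma^{-1/2}[Y_0\ \ K_1Z\ \ K_2Z\ \cdots]$. Then

$$\Sigma^{-1/2}\mathcal F(Z)\Sigma^{-1/2}=-I+\Phi(Z)\Psi(Z)\Phi(Z)^\top$$

for a symmetric matrix $\Psi(Z)$ of order $O(k)$, whose entries have degree at most two in $Z$. Let $\Gamma(Z):=\Phi(Z)^\top\Phi(Z)$. The matrices $\Phi\Psi\Phi^\top$ and $\Gamma^{1/2}\Psi\Gamma^{1/2}$ have the same nonzero eigenvalues. Hence

$$\mathcal F(Z)\prec0\iff\lambda_{\max}\big(\Gamma^{1/2}\Psi\Gamma^{1/2}\big)<1 .$$

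At $Z^\circ$, this eigenvalue is at most $1-\mu/\|\Sigma\|$. The cost is $\mathcal J(\theta(Z))=\mathrm{tr}(Z_3^\top Z_3\,Z_4^\top Z_4)$.

Let $q(Z)$ list the entries of $\Gamma$, $\Psi$, $Z_3^\top Z_3$ and $Z_4^\top Z_4$. There are at most $\mathrm{poly}$ entries. Each is a polynomial of degree at most two in $Z$, whose linear and quadratic parts have norm at most $\mathrm{poly}$.

For positive semi-definite matrices, $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$. Consequently, there is $\eta=1/\mathrm{poly}$ such that $\|q(Z)-q(Z^\circ)\|\le\eta$ implies

$$\mathcal F(Z)\prec0,\qquad\mathcal J(\theta(Z))\le\mathcal J(\theta^\circ)+1/\kappa .$$

*Step 4: Search.* Remove the constant terms of $q$, rescale by polynomial factors, and apply Lemma 1. Among the listed matrices with $\mathcal F(Z)\prec0$, choose one of least cost and return $(Q(Z)^{-1},\theta(Z))$. The list depends only on $\kappa$ and the data. The cost bound therefore holds for every $\kappa$-regular $\theta^\circ$. ∎

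## E. Proof of Theorem 5.2

Scale so that $\underline\sigma=1$, and use $\mathrm{poly}$ as in Appendix D. The hypotheses give $r\ge1/\mathrm{poly}$. Solve (3). If $v^\star\le r^2$, Theorem 3.1 or 3.2 gives the exact optimum. Otherwise $\mathcal J^\star>r^2$, so an additive error of $\varepsilon r^2$ suffices.

Let $(P^\star,\theta^\star)$ solve Problem 1. Let $\theta^\circ$ be $\kappa$-regular with matrix $Q^\circ$, and put $P^\circ:=(Q^\circ)^{-1}$. Both models lie within Frobenius distance $\sqrt\kappa$ of $\hat\theta$. The inequality $c(P^\star)^2\preceq-\mathrm{He}(P^\star A_{\theta^\star})$ gives $\|P^\star\|\le2\|A_{\theta^\star}\|/c$. Thus $F$, $P^\star$ and $P^\circ$ have spectra in $[1/\kappa,\mathrm{poly}]$.

Write $K:=[\Theta_l\ \ B_l]$. For $t\in(0,1)$, define $(P_t,\theta_t)$ by

$$\begin{aligned}
P_t&:=(1-t)P^\star+tP^\circ,\\
P_tK_t&:=(1-t)P^\star K^\star+tP^\circ K^\circ,\\
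\Theta_{n,t}&:=(1-t)\Theta_n^\star+t\Theta_n^\circ .
\end{aligned}$$

Since $K_t-K^\star=tP_t^{-1}P^\circ(K^\circ-K^\star)$ and $\bar\sigma\le\kappa$, we have

$$\mathcal J(\theta_t)\le\mathcal J^\star+t\cdot\mathrm{poly}.$$

For $S=I$, the matrix

$$P\,\mathcal R(P^{-1};A_\theta,B_\theta)\,P=\Delta(P,\theta)+PB_\theta B_\theta^\top P$$

is matrix convex in $(P,PK)$. At $(P_t,\theta_t)$ it is therefore at most $-t\kappa^{-3}I$. Convexity also gives $\Theta_{n,t}^\top\Theta_{n,t}\preceq(b^2-t/\kappa)I$.

For $Y\succ0$ and $s>0$, the inequality $Y'\succeq Y+sI$ implies

$$Y'^{-1}\preceq Y^{-1}-\frac{s}{\|Y\|(\|Y\|+s)}\,I .$$

Applied to $F^{-1}\succeq Q^\circ+\kappa^{-1}I$, this gives $P^\circ\succeq F+I/\mathrm{poly}$. Hence $P_t\succeq F+tI/\mathrm{poly}$, and a second application gives $P_t^{-1}\preceq F^{-1}-tI/\mathrm{poly}$. Altogether,

$$\mathcal F(P_t^{-1},\theta_t)\preceq-tI/\mathrm{poly}.$$

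Choose $t=\varepsilon/\mathrm{poly}$ so that $\mathcal J(\theta_t)\le\mathcal J^\star+\varepsilon r^2/2$. Then $\theta_t$ is $\kappa'$-regular for some $\kappa'\ge\kappa$ that is polynomial in $\kappa/\varepsilon$ and satisfies $1/\kappa'\le\varepsilon r^2/2$. Theorem 5.1, applied with $\kappa'$, returns a certified pair with

$$\mathcal J(\theta)\le\mathcal J^\star+\varepsilon r^2\le(1+\varepsilon)\mathcal J^\star .$$

∎
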